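\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}

\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\one}{\mathbf{1}}

\title{A Short Proof of the Bernstein--von Mises Theorem\\ for Sparse Regression with Unknown Symmetric Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lee, Chae and Lin gave a semi-parametric Bernstein--von Mises (BvM) theorem for high-dimensional linear regression with symmetric errors that need not be sub-Gaussian. We give a short, self-contained proof under slightly weaker growth conditions. The Gaussian Poincar\'e inequality reduces the theorem to a bound on the score at a single posterior draw, and a change of measure reduces that bound to Bernstein's inequality at a fixed parameter. No entropy bound or uniform likelihood expansion is needed. We also correct the centers of the limiting normal components for models that omit a true covariate. The original centering can fail on such models, and we determine exactly when it is valid.
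\end{abstract}

\noindent Key words: Bernstein--von Mises theorem; Dirichlet process mixture; Poincar\'e inequality; spike-and-slab prior

\section{Introduction}

Suppose that a response vector $Y\in\bbR^n$ is modeled as
\begin{equation}\label{model}
Y=X\theta+e,
\end{equation}
where $X=(x_{ij})$ is a fixed $n\times p$ matrix with $p\ge n$, the vector $\theta$ is sparse, and $e_1,\dots,e_n$ are independent with an unknown symmetric density $\eta$. A natural Bayesian procedure combines a spike-and-slab prior for $\theta$ with a symmetrized Dirichlet process (DP) mixture of normals for $\eta$. Its credible sets are justified by a BvM theorem, which says that within each model the posterior of $\theta$ is nearly normal with the efficient variance.

For standard normal errors, such a theorem is due to \citet{CSV}. Unknown symmetric errors were treated by \citet{CKK} in fixed dimension, and by \citet{CLD} in high dimension when the true density is a normal mixture with compactly supported mixing distribution. \citet{LCL}, henceforth LCL, allowed locally H\"older densities with tails of order $\exp(-b|y|^\tau)$ for any $\tau>0$. Their Theorem 3.5 is the subject of this paper; all references are to the arXiv version. The recent theorem of \citet{LiLu} for sparse generalized linear models does not include an unknown error density.

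The proof of LCL is the only one we know. It first establishes posterior contraction by sieves and tests, and then expands the misspecified log-likelihood uniformly over $(\theta,\eta)$. This takes twelve lemmas, which include several bracketing calculations and two recursions that sharpen pointwise bounds on the score.

Our argument avoids suprema over the parameter. It has three ingredients.

First, the total variation distance from a density to a normal law is bounded by the mean length of the gradient of their log-ratio. This is the $L^1$ Poincar\'e inequality of Maurey and Pisier \citep{Pisier}. Applied conditionally on the model and on $\eta$, it leaves only the score at the posterior draw to be studied. Log-Sobolev inequalities have been used in a similar way for parametric posteriors \citep{Dehaene,KGB}, and \citet{Rosa} proves semi-parametric BvM theorems for real functionals by Stein's method.

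Second, a lower bound on the marginal likelihood lets us treat the posterior draw as if it had generated the data, at the price of an exponential factor. This device is standard for discarding sets of small prior mass \citep{GV07} and underlies the remote contiguity of \citet{Kleijn}. We apply it to the gradient itself, whose coordinates then become sums of independent variables.

Third, one integration by parts, the score matching identity of \citet{Hyv}, bounds the distance between the fitted and true score functions. It replaces both recursions. As a result we can work with the Kolmogorov distance in place of the Hellinger distance.

Two points in the statement of LCL need attention. Their proof uses a uniformity in $n$ of the DP base measure, which we make explicit in Section~\ref{sec:prior}. Also, their normal components lack an omitted-variable term. We prove the theorem with this term included, deduce their version in every case where it is true, and give an example where it is false.

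Section~\ref{sec:prelim} lists the assumptions, Section~\ref{sec:main} states the results, and Section~\ref{sec:disc} comments on them. The appendices contain complete proofs.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notations}

Let $\bbP_{\theta,\eta}$ and $\bbE_{\theta,\eta}$ refer to \eqref{model}, and let $\bbP_0$ and $\bbE_0$ refer to the true pair $(\theta_0,\eta_0)$. The likelihood ratio is $R_n(\theta,\eta)=d\bbP_{\theta,\eta}/d\bbP_0$, and the posterior given the data $D_n$ is $\Pi(\cdot\mid D_n)$. Whatever the law of $Y$, we put $\epsilon=Y-X\theta_0$.

The support of $\theta$ is $S_\theta$ and its size is $s_\theta$; for $\theta_0$ we write $S_0$ and $s_0$. The columns $X_j$, $j\in S$, form the matrix $X_S$, and $H_S$ is the orthogonal projection onto their span. The score of a density is $\rho_\eta=-\eta'/\eta$, and $\rho_0=\rho_{\eta_0}$. We write $\phi_\sigma$ for the $N(0,\sigma^2)$ density and $d_V$ for the $L^1$ distance between probability measures. The symbol $\lesssim$ means inequality up to a constant factor for large $n$. Constants never depend on $n$ or $p$.

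\subsection{Prior}\label{sec:prior}

Under $\Pi$, the parameters $\theta$ and $\eta$ are independent. The size $s_\theta$ has law $\pi_p$, the support is uniform given its size, and the nonzero coordinates are independent with density $(\lambda/2)e^{-\lambda|x|}$. For positive constants $A_1,\dots,A_4$,
\begin{equation}\label{ptheta}
A_1p^{-A_3}\le\frac{\pi_p(s)}{\pi_p(s-1)}\le A_2p^{-A_4}\quad(1\le s\le p),
\qquad \frac{\sqrt n}{p}\le\lambda\le\sqrt{n\log p}.
\end{equation}
The error density is
\[
\eta(y)=\tfrac12\{(\phi_\sigma*F)(y)+(\phi_\sigma*F)(-y)\},
\]
with $F\sim DP(\alpha)$ and $\sigma^2\sim G$ independent. The law $G$ is carried by $(0,C'\log n]$. For all $x$ above a fixed threshold and all $v\in(0,1)$,
\begin{equation}\label{psigma}
G(\sigma^{-2}\ge x)\le e^{-C''x^3},\qquad
G\big(x<\sigma^{-2}<x(1+v)\big)\ge a_6x^{a_4}v^{a_5}e^{-C'''x^{\kappa/2}},
\end{equation}
where all constants are positive. The exponent $3$ is the choice $a_2=3$ in the theorem of LCL. The two bounds together force $\kappa\ge6$. The base measure $\alpha$ is carried by $[-a_n,a_n]$, where $a_n=C'(\log n)^{2/\tau}$, and has a positive density there. With $b$ and $\tau$ from (D2) below and $b_n=(2b^{-1}\log n)^{1/\tau}$, we require
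\begin{equation}\label{palpha}
\alpha(\bbR)\le n^{o(1)},\qquad \inf_{|z|\le b_n}\frac{d\alpha}{dz}(z)\ge\exp(-n^{o(1)}).
\end{equation}

\begin{remark}
Since $\alpha$ changes with $n$, its positivity has to be read with some uniformity. Otherwise $\alpha$ could collapse onto the origin arbitrarily fast, leaving in effect only normal errors in the model. LCL leave this implicit: their proofs treat $\alpha(\bbR)$ as a constant and bound the mass of short intervals below by a constant times their length (see the proof of their Lemma B.2). Condition \eqref{palpha} is a weak form of these two properties. It holds for the truncated normal base measure that they propose.
\end{remark}

\subsection{True Parameter Class}

The density $\eta_0$ satisfies the following conditions, for a function $L$ and positive constants $\beta,\tau_0,a,b,\tau,\upsilon$.
\begin{itemize}
\item[(D1)] It has $r=\lfloor\beta\rfloor$ derivatives, and $|\eta_0^{(r)}(y+x)-\eta_0^{(r)}(y)|\le L(y)e^{\tau_0x^2}|x|^{\beta-r}$ for all $x,y$.
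\item[(D2)] $\eta_0(y)\le\exp(-b|y|^\tau)$ for $|y|>a$.
\item[(D3)] The functions $(L/\eta_0)^{(2\beta+\upsilon)/\beta}$ and $(|\eta_0^{(k)}|/\eta_0)^{(2\beta+\upsilon)/k}$, $1\le k\le r$, have finite mean under $\eta_0$.
\item[(D4)] It is even and strictly positive.
\item[(D5)] The functions $\rho_0,\rho_0',\rho_0''$ exist and are bounded in absolute value by a polynomial.
\end{itemize}
These are the conditions of LCL without their inequality (14), which we do not need. Integration by parts shows that the Fisher information is
\[
\nu=\int\rho_0^2\,\eta_0=\int\rho_0'\,\eta_0\in(0,\infty).
\]

\subsection{Design Matrix}

As in LCL, $\max_{i,j}|x_{ij}|\le M\sqrt{\log p}$ for a constant $M$, and
\[
\psi(s)=\inf\Big\{\frac{\|X\theta\|_2}{\sqrt n\,\|\theta\|_2}:\ 0<s_\theta\le s\Big\}.
\]
All assumptions of Section~\ref{sec:prelim} are in force from now on.

\section{Main Results}\label{sec:main}

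\subsection{Model Dimension}

Put $k_n=n^{\kappa/(2\beta+\kappa)}$ and $\bar s_n=s_0\vee k_n(\log n)^{2t-1}$ for a fixed $t\ge1/2$. This range contains every $t$ allowed by LCL. We begin with a version of their Lemma B.1 and Theorem 3.1.

\begin{theorem}\label{thm:dim}
Suppose that $\lambda\|\theta_0\|_1=O(s_0\log p)$ and $s_0\log p\le n$. There is a constant $C_0$ such that, with $\bbP_0$-probability tending to one,
\begin{equation}\label{evidence}
\int R_n\,d\Pi\ge\exp(-C_0\bar s_n\log p).
\end{equation}
Consequently, for every sufficiently large constant $K_{\rm dim}$,
\begin{equation}\label{dim}
\bbE_0\,\Pi(s_\theta>K_{\rm dim}\bar s_n\mid D_n)=o(1).
\end{equation}
\end{theorem}

Following LCL, fix any $K_{\rm dim}>1$ for which \eqref{dim} holds, and set $s_n=2K_{\rm dim}\bar s_n$.

\subsection{Bernstein--von Mises Theorem}

Let $w_S=\Pi(S_\theta=S\mid D_n)$. With $\rho_0$ acting coordinatewise, define
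\begin{equation}\label{center}
\widehat\theta_S=(X_S^TX_S)^{-1}X_S^T\big\{X\theta_0+\nu^{-1}\rho_0(\epsilon)\big\},\qquad
N_S=N\big(\widehat\theta_S,(\nu X_S^TX_S)^{-1}\big).
\end{equation}
For normal errors, $\widehat\theta_S$ is the least squares estimator in model $S$. The limiting mixture is
\[
\Pi^\infty(\cdot\mid D_n)=\sum_S w_S\,N_S\otimes\delta_{S^c},
\]
where $\delta_{S^c}$ is the point mass at $\theta_{S^c}=0$. When $X_S^TX_S$ is singular, $N_S$ may be chosen arbitrarily; such models have vanishing total weight under the conditions below.

\begin{theorem}[Bernstein--von Mises]\label{thm:bvm}
Suppose that $\psi(s_n)$ is bounded away from zero and that, for some $\zeta>0$,
\[
\lambda\|\theta_0\|_1=O(s_0\log p),\qquad \lambda\sqrt{s_n}=o(\sqrt n),\qquad (s_n\log p)^{19/3}=O(n^{1-\zeta}).
\]
Then
\[
\bbE_0\,d_V\big(\Pi(\cdot\mid D_n),\Pi^\infty(\cdot\mid D_n)\big)=o(1),
\]
where $\Pi(\cdot\mid D_n)$ stands for the marginal posterior of $\theta$.
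\end{theorem}

LCL assume $\lambda s_n\log p=o(\sqrt n)$, and their growth condition implies $(s_n\log p)^{77/12}=o(n^{1-\zeta})$. Since $19/3=76/12$, their hypotheses imply ours.

\subsection{Choice of Centers}

The mixture written down by LCL, which we call $\widetilde\Pi^\infty$, has the same weights and covariances as $\Pi^\infty$. With the score taken as the derivative in $\theta$, as in \citet{CLD}, its centers are
\[
\widetilde\theta_S=\theta_{0,S}+(\nu X_S^TX_S)^{-1}X_S^T\rho_0(\epsilon)
=\widehat\theta_S-(X_S^TX_S)^{-1}X_S^TX_{S^c}\theta_{0,S^c}.
\]
The two centers coincide if $S\supseteq S_0$. For other models the difference comes from the cross term in $\|X(\theta-\theta_0)\|_2^2$ between $\theta_S-\theta_{0,S}$ and $\theta_{0,S^c}$, which is dropped in the last step of their proof. Put $\Delta_S=\|H_SX_{S^c}\theta_{0,S^c}\|_2$.

\begin{corollary}\label{cor:center}
Under the conditions of Theorem~\ref{thm:bvm}, its conclusion holds with $\widetilde\Pi^\infty$ in place of $\Pi^\infty$ if and only if
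\begin{equation}\label{criterion}
\bbE_0\sum_Sw_S\min(1,\Delta_S)=o(1).
\end{equation}
There are examples satisfying the hypotheses of LCL in which \eqref{criterion} fails.
\end{corollary}

Condition \eqref{criterion} holds whenever $\Pi(S_\theta\supseteq S_0\mid D_n)\to1$ in probability. The correction therefore does not affect the application that LCL make under a beta-min condition in their Corollary 3.7.

\section{Discussion}\label{sec:disc}

Besides \eqref{evidence}, the proof uses three facts about the true errors: their maximum is polylogarithmic, they are nearly uncorrelated with the columns of $X$, and their empirical distribution function is accurate. None of these involves the class of candidate densities, which is why its entropy never appears. Symmetry makes the error in the fitted score an odd function, and makes small shifts act only to second order on the means of even functions.

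The exponent $19/3$ comes from the crudest bounds on the derivatives of a log-mixture, and we do not claim that it is sharp. The nearly optimal contraction rates and the selection theorem of LCL are separate results, which we neither use nor reprove.

\appendix

\section{Notation for Proofs}

We write $A\preceq B$ if $A\le(\log n)^CB$ for all $n\ge n_0$. The constants $C$ and $n_0$ do not depend on $(\theta,\eta)$, the data, or any index. A function $g$ has \emph{size} $B$ if $|g(y)|\preceq B(1+|y|)^C$ uniformly in $y$, for a constant $C$ of the same kind. For a parameter value $(\theta,\eta)$, put
\begin{equation}\label{defW}
u=X(\theta-\theta_0),\qquad e=Y-X\theta=\epsilon-u,\qquad W=\rho_\eta(e)-\rho_0(\epsilon)+\nu u.
\end{equation}

If \eqref{evidence} holds on an event $E$, then Bayes' formula and Tonelli's theorem give, for every $T=T(\theta,\eta,Y)\ge0$,
\begin{equation}\label{transfer}
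\bbE_0\Big[I_E\int T\,d\Pi(\theta,\eta\mid D_n)\Big]\le e^{C_0\bar s_n\log p}\int\bbE_{\theta,\eta}[I_E\,T]\,d\Pi(\theta,\eta).
\end{equation}

\section{Proof for the Model Dimension}

The corrected mixing density below follows \citet{KRV} and \citet{STG}, and the moment matching follows \citet{GV01}. Since $\kappa\ge6$, a coarse discretization suffices.

\begin{proof}[Proof of Theorem~\ref{thm:dim}]
Let $\sigma_n=n^{-1/(2\beta+\kappa)}$, so that $n\sigma_n^{2\beta}=\sigma_n^{-\kappa}=k_n$. By (D2), $\bbP_0(\|\epsilon\|_\infty\le b_n)\to1$, and we work on this event.

\emph{Step 1: one mixture with high likelihood.}
Write $e^{-x^2/2}=\sum_kd_kx^k$ and put $q=\sum_{k=0}^rd_k\sigma_n^k\eta_0^{(k)}$. This function is even. The derivatives are integrable by (D3), so $\int q=1$. By (D1),
\[
\eta_0^{(k)}(y+x)=\sum_{j=0}^{r-k}\eta_0^{(k+j)}(y)\frac{x^j}{j!}+O\big(L(y)e^{\tau_0x^2}|x|^{\beta-k}\big).
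\]
Integrate against $\phi_{\sigma_n}(x)$, multiply by $d_k\sigma_n^k$ and sum over $k$. The numbers $\int x^j\phi_1(x)\,dx/j!$ are the Taylor coefficients of $e^{x^2/2}$, so the derivatives of orders $1,\dots,r$ cancel. Thus $|\phi_{\sigma_n}*q-\eta_0|\lesssim\sigma_n^\beta L$. By (D3), the function $\xi=(\phi_{\sigma_n}*q)/\eta_0-1$ satisfies
\[
\int\xi\,\eta_0=0,\qquad\int\xi^2\eta_0\lesssim\sigma_n^{2\beta}.
\]

Let $h=\max(q,\eta_0/2)$. At a point where $h\ne q$, the largest of the numbers $\sigma_n^k|\eta_0^{(k)}|/\eta_0$, $1\le k\le r$, exceeds a positive constant, and $(h-q)/\eta_0$ is at most a constant times that number. Hence, by (D3),
\[
0\le\int h-1\lesssim\sum_{k=1}^r\int\big(\sigma_n^k|\eta_0^{(k)}|/\eta_0\big)^{2\beta/k}\eta_0\lesssim\sigma_n^{2\beta}.
\]
By (D5), $\eta_0(y+x)/\eta_0(y)\to1$ uniformly over $|y|\le b_n$ and $|x|\le\sigma_n$. So on $[-b_n,b_n]$ we have $\phi_{\sigma_n}*\eta_0\ge\eta_0/2$, and therefore
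\[
(\phi_{\sigma_n}*h)/\eta_0\ge\max(1+\xi,1/4)\ge\exp(\xi-8\xi^2).
\]
Form a symmetric law $F_1$ from the density $h/\int h$ by moving the mass outside $[-b_n,b_n]$ to the nearer endpoint. This move can only increase the convolution on $[-b_n,b_n]$. By the Chebyshev and Markov inequalities,
\begin{equation}\label{onemix}
\sum_{i=1}^n\log\frac{(\phi_{\sigma_n}*F_1)(\epsilon_i)}{\eta_0(\epsilon_i)}
\ge\sum_{i=1}^n(\xi-8\xi^2)(\epsilon_i)-n\log\int h=O_{\bbP_0}(k_n).
\end{equation}

\emph{Step 2: discretization.}
For $y,z\in[-b_n,b_n]$ we have $(y-z)^2/(2\sigma_n^2)\le B:=2b_n^2/\sigma_n^2$. Let $J=\lceil e^2B\rceil$, so that $J\preceq k_n^{1/3}$. On $[0,B]$, the Taylor polynomial of $e^{-x}$ of degree $J-1$ has error at most $B^J/J!\le e^{-J}$. By Carath\'eodory's theorem, some law $F_2=\sum_{j=1}^{2J}c_j\delta_{z_j}$ on $[-b_n,b_n]$ shares its first $2J-2$ moments with $F_1$. On this interval, $\phi_{\sigma_n}*F_2$ then approximates $\phi_{\sigma_n}*F_1$ with relative error at most $2e^{B-J}\le1/n$. After replacing $c_j$ by $(1-1/n)c_j+1/(2Jn)$, we have
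\[
\min_jc_j\ge n^{-2},\qquad \phi_{\sigma_n}*F_2\ge(1-2/n)\,\phi_{\sigma_n}*F_1\quad\text{on }[-b_n,b_n].
\]

\emph{Step 3: prior mass.}
By \citet{Seth}, we may write $F=\sum_jV_j\prod_{l<j}(1-V_l)\,\delta_{Z_j}$ with independent $V_j\sim{\rm Beta}(1,\alpha(\bbR))$ and $Z_j\sim\alpha/\alpha(\bbR)$. Put $v_j=c_j/\sum_{l\ge j}c_l\in[n^{-2},1]$ and impose the constraints
\begin{gather*}
|Z_j-z_j|\le n^{-2},\qquad 1-2/n\le V_j/v_j\le1-1/n\qquad(j\le2J),\\
1<\sigma_n^2/\sigma^2<1+n^{-2},\qquad S_\theta=S_0,\qquad\|\theta-\theta_0\|_\infty\le n^{-4}.
\end{gather*}
The beta density is at least $\alpha(\bbR)n^{-\alpha(\bbR)}$ on $[0,1-1/n]$. By \eqref{palpha}, each pair $(Z_j,V_j)$ thus meets its constraints with probability at least $\exp(-n^{o(1)})$. Together with \eqref{psigma}, this gives the constraints on $(F,\sigma)$ probability at least $e^{-O(k_n)}$. By \eqref{ptheta}, $\pi_p(0)\to1$, and the constraints on $\theta$ have probability at least
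\[
\pi_p(s_0)\,p^{-s_0}(\lambda n^{-4})^{s_0}e^{-\lambda\|\theta_0\|_1-1}\ge e^{-O(\bar s_n\log p)}.
\]

Under the constraints, the $j$th weight of $F$ is at least $(1-2/n)c_j$, and $\|u\|_\infty\le n^{-2}$. For $|y|\le b_n$,
\[
\big|\log\phi_\sigma(y-u_i\pm Z_j)-\log\phi_{\sigma_n}(y\pm z_j)\big|\preceq\sigma_n^{-2}n^{-2}\le n^{-5/3}.
\]
Since $F_1$ is symmetric, it follows that $\eta(\epsilon_i-u_i)\ge(1-5/n)(\phi_{\sigma_n}*F_1)(\epsilon_i)$ for every $i$. Multiply over $i$, apply \eqref{onemix}, and integrate over the constrained set. As $k_n=o(\bar s_n\log p)$, this proves \eqref{evidence}.

Finally, $\Pi(s_\theta>K\bar s_n)\le2(A_2p^{-A_4})^{K\bar s_n}$ by \eqref{ptheta}. So \eqref{transfer} gives \eqref{dim} for any $K_{\rm dim}>C_0/A_4$.
\end{proof}

\section{Proofs for the Bernstein--von Mises Theorem}\label{app:bvm}

Assume the conditions of Theorem~\ref{thm:bvm}, and put
\[
m=s_n\log p\,\log n,\qquad\gamma_n=m^{7/6}/\sqrt n,\qquad
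\calB_n=\{(\theta,\eta):s_\theta\le s_n/2,\ \sigma^{-2}\le m^{1/3}\},
\]
where $\eta$ ranges over the mixtures of Section~\ref{sec:prior}. Then $m^{19/3}\preceq n^{1-\zeta}$, and the exponential factor in \eqref{transfer} is $e^{o(m)}$. By \eqref{psigma}, \eqref{dim} and \eqref{transfer},
\begin{equation}\label{sieve}
\bbE_0\,\Pi(\calB_n^c\mid D_n)=o(1).
\end{equation}

We need two properties of these mixtures. A variable with density $\eta$ is the sum of a symmetric variable bounded by $a_n$ and an independent $N(0,\sigma^2)$ variable, so
\begin{equation}\label{subg}
\int e^{xy}\eta(y)\,dy\le\exp\{x^2(a_n^2+C'\log n)/2\},\qquad x\in\bbR.
\end{equation}
In particular, each fixed absolute moment of $\eta$ is $\preceq1$. Next, $\log\eta(y)={\rm const}-y^2/(2\sigma^2)+\Lambda(y/\sigma^2)$, where $\Lambda$ is the cumulant generating function of a law on $[-a_n,a_n]$. The derivatives $\Lambda',\Lambda'',\Lambda'''$ are the mean, variance and third central moment of a tilted law on the same interval. Hence, on $\calB_n$,
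\begin{equation}\label{sizes}
|\rho_\eta(y)|\preceq m^{1/3}(1+|y|),\qquad|\rho_\eta'(y)|\preceq m^{2/3},\qquad|\rho_\eta''(y)|\preceq m.
\end{equation}

Let $\Psi_n$ be the empirical distribution function of $\epsilon_1,\dots,\epsilon_n$, and let $\Psi_0$ be the distribution function of $\eta_0$. Let $E_n$ be the event that \eqref{evidence} holds and
\[
\|\epsilon\|_\infty\le b_n,\qquad\|X^T\epsilon\|_\infty\le2Mb_n\sqrt n\log p,\qquad\|\Psi_n-\Psi_0\|_\infty\le n^{-1/2}\log n.
\]
Then $\bbP_0(E_n)\to1$. The first bound follows from (D2). For the second, apply Hoeffding's inequality to the symmetric variables $x_{ij}\epsilon_iI(|\epsilon_i|\le b_n)$; the exceptional probability is at most $2p^{-2}$ for each $j$. The third follows from the Dvoretzky--Kiefer--Wolfowitz inequality $\bbP_0(\|\Psi_n-\Psi_0\|_\infty>x)\le2e^{-2nx^2}$ \citep{Massart}.

In the next two lemmas $(\theta,\eta)$ is fixed and the data follow $\bbP_{\theta,\eta}$. Thus the $e_i$ are i.i.d.\ with density $\eta$, and $\epsilon_i=e_i+u_i$.

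\begin{lemma}\label{lem:local}
If $(\theta,\eta)\in\calB_n$ and $\bbP_{\theta,\eta}(E_n)>2e^{-m}$, then
\[
\|u\|_2\preceq m,\qquad\|u\|_\infty\preceq\frac{m^{3/2}}{\sqrt n},\qquad
\Big|\int\rho_0'\,\eta-\nu\Big|\preceq\gamma_n,\qquad\int(\rho_\eta-\rho_0)^2\eta\preceq\gamma_n.
\]
\end{lemma}

\begin{proof}
The four quantities are not random, and $E_n$ meets every event of probability at least $1-2e^{-m}$. It is therefore enough to bound each of them at one sample point of such an intersection.

The vector $\theta-\theta_0$ has at most $s_n$ nonzero coordinates, so $\|\theta-\theta_0\|_1\lesssim\sqrt{s_n/n}\,\|u\|_2$. On $E_n$ this gives
\[
|u^T\epsilon|\le\|\theta-\theta_0\|_1\|X^T\epsilon\|_\infty\preceq m\|u\|_2.
\]
By \eqref{subg}, $|u^Te|\preceq\sqrt m\,\|u\|_2$ with probability at least $1-2e^{-m}$. Since $\|u\|_2^2=u^T\epsilon-u^Te$, the first bound follows. The second follows from $\|u\|_\infty\le M\sqrt{\log p}\,\|\theta-\theta_0\|_1$. In particular, $\|u\|_\infty\le1$ for large $n$.

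Now let $g$ be an even differentiable function of size $m^{2/3}$ whose derivative has size $m$. We claim that
\begin{equation}\label{even}
\Big|\int g\,\eta-\int g\,\eta_0\Big|\preceq\gamma_n.
\end{equation}
We compare both integrals with $\bar g=n^{-1}\sum_ig(\epsilon_i)$. On $E_n$,
\[
\Big|\bar g-\int g\,\eta_0\Big|=\Big|\int g'(y)\{\Psi_n(y)-\Psi_0(y)\}\,dy\Big|\preceq\frac{m}{\sqrt n}\le\gamma_n.
\]
Here we used the bound on $\|\Psi_n-\Psi_0\|_\infty$ for $|y|\le a_n$. For $|y|>a_n$, the quantity $|\Psi_n-\Psi_0|$ is a tail probability of $\eta_0$, and by (D2) this range contributes $o(m/n)$.

Put $\chi(v)=\int g(y+v)\eta(y)\,dy$, so that $\bbE_{\theta,\eta}g(\epsilon_i)=\chi(u_i)$. By Bernstein's inequality (Lemma~\ref{lem:bern}), at some point of $E_n$,
\[
\Big|\bar g-\frac1n\sum_i\chi(u_i)\Big|\preceq m^{2/3}\Big(\sqrt{\frac mn}+\frac mn\Big)\preceq\gamma_n.
\]
The function $\chi$ is even, and $\chi''(v)=\int g'(y+v)\rho_\eta(y)\eta(y)\,dy$. Thus $\chi'(0)=0$ and $|\chi''|\preceq m^{4/3}$ on $[-1,1]$, so
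\[
\Big|\frac1n\sum_i\chi(u_i)-\int g\,\eta\Big|\preceq\frac{m^{4/3}\|u\|_2^2}{n}\preceq\frac{m^{10/3}}{n}\le\gamma_n.
\]
The last three displays prove \eqref{even}.

The choice $g=\rho_0'$ gives the third bound. For the fourth, let $f=\rho_\eta-\rho_0$, which is odd, and take $g=f'-\rho_0f$. This function is even, and the size requirements hold by \eqref{sizes} and (D5). Integration by parts gives
\[
\int g\,\eta_0=\int(f\eta_0)'=0,\qquad\int g\,\eta=\int(\rho_\eta f-\rho_0f)\,\eta=\int f^2\eta.
\]
So the fourth bound is \eqref{even} for this $g$.
\end{proof}

\begin{lemma}\label{lem:grad}
There is a sequence $r_n\to0$ such that, for all large $n$ and all $(\theta,\eta)\in\calB_n$,
\[
\bbP_{\theta,\eta}\big(E_n\cap\{\|H_{S_\theta}W\|_2>r_n\}\big)\le s_ne^{-m}.
\]
\end{lemma}

\begin{proof}
Write $S=S_\theta$ and $\bbE=\bbE_{\theta,\eta}$. There is nothing to prove if $\bbP_{\theta,\eta}(E_n)\le2e^{-m}$, so we may use Lemma~\ref{lem:local}. By Taylor's theorem for $\rho_0$ and (D5),
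\[
W_i=(\rho_\eta-\rho_0)(e_i)+u_i\{\nu-\rho_0'(e_i)\}+u_i^2\,\omega_i(e_i),
\]
where $\omega_i$ has size $1$. The first term is odd in $e_i$ and so has mean zero. Therefore
\[
\|\bbE W\|_2\preceq(\gamma_n+\|u\|_\infty)\|u\|_2\preceq\frac{m^{5/2}}{\sqrt n},\qquad
\sum_i\bbE W_i^2\preceq n\gamma_n+\|u\|_2^2\preceq n\gamma_n.
\]
As a function of $\epsilon_i$, the product $x_{ij}W_i$ has size $m^{1/3}\sqrt{\log p}$. Apply Lemma~\ref{lem:bern} once for each $j\in S$. On $E_n$, outside a set of probability at most $2|S|e^{-m}\le s_ne^{-m}$,
\[
\max_{j\in S}|X_j^T(W-\bbE W)|\preceq\sqrt{\log p}\,\big(\sqrt{mn\gamma_n}+m^{4/3}\big)\preceq\sqrt{mn\gamma_n\log p}.
\]
The lower bound on $\psi(s_n)$ gives $\|H_Sv\|_2\lesssim\sqrt{s_n/n}\,\|X_S^Tv\|_\infty$ for every $v\in\bbR^n$. Hence, on the same event,
\[
\|H_SW\|_2\preceq m\sqrt{\gamma_n}+\frac{m^{5/2}}{\sqrt n}
=\Big(\frac{m^{19/3}}{n}\Big)^{1/4}+\Big(\frac{m^5}{n}\Big)^{1/2}\preceq n^{-\zeta/4}.
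\]
We may take $r_n=n^{-\zeta/5}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bvm}]
Let $Q_{S,\eta}$ be the posterior law of $\theta_S$ given $S_\theta=S$ and $\eta$, where $|S|\le s_n/2$. Up to constant factors, the densities of $Q_{S,\eta}$ and $N_S$ are
\[
e^{-\lambda\|\theta_S\|_1}\prod_i\eta\big(Y_i-(X_S\theta_S)_i\big)
\quad\text{and}\quad
\exp\Big\{-\frac\nu2\big\|X\theta_0+\nu^{-1}\rho_0(\epsilon)-X_S\theta_S\big\|_2^2\Big\}.
\]
By \eqref{defW}, the gradient of their log-ratio is $X_S^TW-\lambda\,{\rm sign}(\theta_S)$ almost everywhere. Since $\|(X_S^TX_S)^{-1/2}X_S^TW\|_2=\|H_SW\|_2$, the Poincar\'e inequality (Lemma~\ref{lem:poincare}) gives
\[
d_V(Q_{S,\eta},N_S)\lesssim\int\|H_SW\|_2\,dQ_{S,\eta}+\lambda\sqrt{s_n/n}.
\]
This is trivial if $S$ is empty.

The measures $\Pi(\cdot\mid D_n)$ and $\Pi^\infty(\cdot\mid D_n)$ are the averages of $Q_{S,\eta}\otimes\delta_{S^c}$ and $N_S\otimes\delta_{S^c}$ over the same posterior law of $(S,\eta)$. Membership in $\calB_n$ depends only on $(S,\eta)$. By convexity of $d_V$, \eqref{sieve}, $\bbP_0(E_n)\to1$ and the condition on $\lambda$,
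\begin{equation}\label{last}
\bbE_0\,d_V\big(\Pi(\cdot\mid D_n),\Pi^\infty(\cdot\mid D_n)\big)\lesssim o(1)+r_n+\bbE_0\Big[I_{E_n}\int_{\calB_n}T\,d\Pi(\theta,\eta\mid D_n)\Big],
\end{equation}
where $T=\|W\|_2\,I(\|H_{S_\theta}W\|_2>r_n)$.

On $E_n$ and $\calB_n$, \eqref{sizes} and (D5) give $|W_i|\preceq m^{1/3}(1+|u_i|)$. Hence $\|W\|_2\le n(1+\|\theta-\theta_0\|_1)$ for large $n$. The prior mean of this bound is $O(p^3)$, because $\int\|\theta\|_1\,d\Pi$ and $\|\theta_0\|_1$ are both $O(p/\lambda)=O(p^2)$. By \eqref{transfer} and Lemma~\ref{lem:grad}, the last term of \eqref{last} is at most
\[
e^{o(m)}\cdot O(p^3)\cdot s_ne^{-m}=o(1).\qedhere
\]
\end{proof}

\section{Proof for the Choice of Centers}

\begin{proof}[Proof of Corollary~\ref{cor:center}]
By \eqref{dim}, only models with $|S|\le s_n/2$ matter. For such $S$, the two normal components have the same covariance, and the Mahalanobis distance between their centers is $\sqrt\nu\,\Delta_S$. Their $L^1$ distance is thus bounded above and below by constant multiples of $\min(1,\Delta_S)$. Components belonging to different models are mutually singular. The equivalence now follows from Theorem~\ref{thm:bvm} and the triangle inequality.

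For the example, let $n=p=4^k$, and let $A$ be the $k$th Kronecker power of $\one_4\one_4^T-2I_4$. This symmetric matrix has entries $\pm1$ and satisfies $A^2=nI$ and $A\one=\sqrt n\,\one$. Put $X=A+\one\one^T$. Its entries are bounded, and
\[
X^TX=nI+(n+2\sqrt n)\one\one^T,
\]
so $\psi\ge1$. Let $\eta_0$ be standard normal. It satisfies all the conditions of LCL with $\beta=20$, $\upsilon=1$, $\tau=2$, a large $\tau_0$, and $L$ a multiple of $\eta_0^{3/4}$. Take $\lambda=1$ and their truncated normal and inverse gamma priors with $\kappa=6$. For a bounded $\theta_0$ with $1\le s_0\le2$ we have $s_n=n^{3/23+o(1)}$, so their growth conditions hold.

Suppose first that the true vector is $\theta^*=(1,0,\dots,0)^T$. By \eqref{dim} and $s_n=o(p)$, averaging over the coordinates yields an index $j=j_n\ne1$ with $\Pi(j\in S_\theta\mid D_n)\to0$ in probability. Let $\theta_0$ be obtained from $\theta^*$ by setting coordinate $j$ equal to $n^{-1/2}$. Since $\|X(\theta_0-\theta^*)\|_2$ is bounded, the two Gaussian laws of $Y$ are contiguous. So $\Pi(j\in S_\theta\mid D_n)\to0$ under $\theta_0$ as well.

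Now take this $\theta_0$ as the truth. If $(\theta,\eta)\in\calB_n$ and $1\notin S_\theta$, then $\|u\|_2\ge\sqrt n$, and Lemma~\ref{lem:local} forces $\bbP_{\theta,\eta}(E_n)\le2e^{-m}$. By \eqref{transfer} and \eqref{sieve}, $\Pi(1\notin S_\theta\mid D_n)\to0$ in probability. The posterior therefore concentrates on models that contain $1$ and omit $j$. For all of them,
\[
\Delta_S=\frac{\|H_SX_j\|_2}{\sqrt n}\ge\frac{X_1^TX_j}{\sqrt n\,\|X_1\|_2}\longrightarrow\frac1{\sqrt2},
\]
so \eqref{criterion} fails.
\end{proof}

\section{Auxiliary Lemmas}

The first lemma and its proof are due to Maurey and Pisier; see \citet{Pisier}.

\begin{lemma}\label{lem:poincare}
If a probability measure $Q$ has a positive, locally Lipschitz density $h$ with respect to a nondegenerate normal law $N(\mu,\Gamma)$, then
\[
d_V\big(Q,N(\mu,\Gamma)\big)\le\sqrt{\pi/2}\int\|\Gamma^{1/2}\nabla\log h\|_2\,dQ.
\]
\end{lemma}

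\begin{proof}
By an affine change of variables, assume $\mu=0$ and $\Gamma=I$. Let $Z,Z'$ be independent standard normal vectors, and put $Z_v=Z\cos v+Z'\sin v$. For each $v$, the vector $Z_v$ and its derivative $\dot Z_v$ are again independent and standard normal. Hence
\[
\bbE|h(Z)-1|\le\bbE|h(Z)-h(Z')|\le\int_0^{\pi/2}\bbE|\nabla h(Z_v)^T\dot Z_v|\,dv=\sqrt{\pi/2}\;\bbE\|\nabla h(Z)\|_2.
\]
Since $\nabla h=h\nabla\log h$, this is the assertion.
\end{proof}

The second lemma is Bernstein's inequality after truncation, in the notation of Appendix~\ref{app:bvm}.

\begin{lemma}\label{lem:bern}
Let $(\theta,\eta)\in\calB_n$ with $\|u\|_\infty\le1$, and let $g_1,\dots,g_n$ be non-random functions of size $B$. Then $\bbE_{\theta,\eta}g_i(\epsilon_i)^2\preceq B^2$. On $E_n$, outside a set of $\bbP_{\theta,\eta}$-probability at most $2e^{-m}$,
\[
\Big|\sum_i\{g_i(\epsilon_i)-\bbE_{\theta,\eta}g_i(\epsilon_i)\}\Big|\preceq\Big(m\sum_i\bbE_{\theta,\eta}g_i(\epsilon_i)^2\Big)^{1/2}+mB.
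\]
\end{lemma}

\begin{proof}
The moment bound follows from \eqref{subg}. For independent variables with $|U_i|\le K$, Bernstein's inequality gives
\[
\Big|\sum_i(U_i-\bbE U_i)\Big|\le\Big(2m\sum_i\bbE U_i^2\Big)^{1/2}+2mK
\]
with probability at least $1-2e^{-m}$. Take $U_i=g_i(\epsilon_i)I(|\epsilon_i|\le\ell_n)$ with $\ell_n=(\log n)^{2+2/\tau}$. Then we may choose $K\preceq B$, and $U_i=g_i(\epsilon_i)$ on $E_n$. By \eqref{subg}, $\bbP_{\theta,\eta}(|\epsilon_i|>\ell_n)\le n^{-2}$ for large $n$. By the Cauchy--Schwarz inequality, truncation thus changes each mean by $\preceq B/n$.
\end{proof}

\end{document}
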